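\documentclass{svjour3}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\compare}{\textit{Compare}\xspace}
\newcommand{\locate}{\textit{Locate}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}
\newcommand{\polylog}{\operatorname{polylog}}

\smartqed

\title{Simulating Every Comparison Algorithm with Unreliable Comparisons at Channel Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Simulating Comparison Algorithms at Channel Capacity}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We study how to run an \emph{arbitrary} comparison algorithm on $n$ elements when each comparison is wrong, independently, with constant probability $p<\frac12$. Exact simulation can cost a factor of $\Theta(\log n)$. We show that this penalty can be avoided if the simulation may return the algorithm's output on an order obtained from the true one by moving at most $\eps n$ elements.

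Let $\eps\ge 1/\polylog n$. We prove that every deterministic algorithm performing $T=\omega(n(\log\log n)^4)$ comparisons can be simulated in this sense, with high probability, using $(1+o(1))\frac{T}{1-H(p)}$ unreliable comparisons. Here $1-H(p)$ is the capacity of the binary symmetric channel, and the constant is optimal when $\eps=o(1)$. We also design a polynomial-time oracle that gives the same guarantee \emph{online}, without knowing the algorithm, using $O((T+n)\log\log n)$ comparisons for every $T$. Finally, we prove that the factor $\log\log n$ is unavoidable online.
\end{abstract}

\section{Introduction}\label{sec:intro}

Algorithms that work by comparing elements usually take each outcome on trust. When outcomes can be wrong, the standard general remedy is to repeat every comparison $\Theta(\log n)$ times, or to sort the whole input if that is cheaper. For exact computation one cannot do better in general: even finding the minimum with high probability takes $\Omega(n\log n)$ unreliable comparisons~\cite{FRPU}.

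Leucci and Liu~\cite{LL} showed that the picture changes when an approximate answer is enough. One of the $k$ smallest elements can be found with probability $1-q$ using $O(\frac nk\log\frac1q)$ expected comparisons, and for a wide range of $k$ this many are needed even without faults. Huang, Liu and Rutschmann~\cite{HLR} extended this to other ranks. These algorithms are tailored to selection, and they leave a general question open: \emph{does a little approximation remove the cost of faults for every comparison algorithm?}

To ask this for all algorithms at once, we need a notion of approximation that does not refer to the problem being solved. We use the one from backward error analysis: the output must be \emph{exactly} right for an input close to the true one. Closeness means that a few elements have been moved and all the others are in their true order. This is a demanding requirement. A single wrong answer can violate it, for instance by claiming that one long sorted run ends before another begins when the two are interleaved.

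In this paper we answer the question positively for all algorithms that use $\omega((\log\log n)^4)$ comparisons per element. Their overhead is the same as that of sending bits over a noisy channel. For the remaining algorithms we reduce the overhead from $\log n$ to $\log\log n$.

\subsection{The Comparison Model}\label{sec:model}

The input is a set $S$ of $n$ elements with an unknown \emph{true} linear order. A comparison of two elements reports the wrong outcome with probability at most $p$, where $p\in(0,\frac12)$ is a known constant. Faults are independent, also when a comparison is repeated. Our lower bounds hold when the fault probability is exactly $p$. Logarithms are binary, and \emph{with high probability} (w.h.p.) means with probability at least $1-\frac1n$. For $\eps\in(0,\frac12]$ we write
\[
C_p=1-H(p)=1+p\log p+(1-p)\log(1-p),\qquad \lambda=\log\frac{\log n}{\eps}.
\]
Thus $\lambda=\Theta(\log\log n)$ whenever $\eps\ge1/\polylog n$.

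A linear order on $S$ is \emph{$\eps$-close} if it agrees with the true order after some set of at most $\eps n$ elements is deleted. We consider two tasks.
\begin{itemize}[leftmargin=*]
\item Let $A$ be a deterministic algorithm designed for reliable comparisons. An \emph{$\eps$-simulation} of $A$ uses unreliable comparisons and returns, w.h.p., the output of $A$ on some $\eps$-close order. Any other input of $A$, such as a graph whose edges are the elements, is regarded as part of $A$.
\item An \emph{$\eps$-oracle} for $T$ queries receives up to $T$ pairs of elements, and must announce the order of each pair before it sees the next. W.h.p., all its answers must be correct for one and the same $\eps$-close order. The queries may depend on the true order and on the earlier answers.
\end{itemize}
An oracle yields a simulation of every algorithm, and it can also serve a data structure whose operations are not known in advance. Both tasks can be solved by sorting, and we will do so for extreme values of the parameters.

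\begin{theorem}[\cite{FRPU}]\label{thm:sort}
The set $S$ can be sorted w.h.p.\ using $O(n\log n)$ unreliable comparisons in the worst case.
\end{theorem}

\subsection{Our Contributions}

Our main result (Theorem~\ref{thm:main}) is that, for every $\gamma\in(0,1]$, every deterministic algorithm performing at most $T$ comparisons has an $\eps$-simulation that uses at most
\[
(1+\gamma)\frac{T}{C_p}+O\Big(\frac{n\lambda^4}{\gamma^2}\Big)
\]
unreliable comparisons in the worst case. This is $(1+o(1))T/C_p$ as soon as $T=\omega(n\lambda^4)$. Some algorithms require $((1-\eps)T-O(n))/C_p$ comparisons (Theorem~\ref{thm:lb-capacity}), so the leading constant is optimal for $\eps=o(1)$. The best previous bound known to us that applies to all algorithms is $O(\min\{T,n\}\log n)$, from repetition or sorting.

Our second result (Theorem~\ref{thm:oracle}) is a polynomial-time $\eps$-oracle that uses $O((T+n)\lambda)$ comparisons. For example, let the elements be the $n$ edges of a graph. Moving one edge in the order changes the minimum spanning tree by at most one exchange. Chazelle's algorithm~\cite{ChazelleMST} therefore finds all but $n/\log n$ edges of that tree with $O(n\alpha(n)\log\log n)$ unreliable comparisons, where $\alpha$ is the inverse Ackermann function. Finding all of them w.h.p.\ takes $\Omega(n\log n)$ comparisons even on a cycle.

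We complement the oracle with a lower bound of $\Omega(T\log\frac{T}{\eps n})$, for small $\eps$ and for $T$ between $n/2$ and a constant multiple of $n\log n/\lambda$ (Theorem~\ref{thm:lb-online}). In this range the oracle is optimal whenever $\frac{T}{\eps n}\ge(\log n)^{\Omega(1)}$. It follows that knowing the algorithm helps: for $T=\Theta(n\sqrt{\log n})$ and small constant $\eps$, the overhead is $\Theta(\log\log n)$ for oracles and constant for simulations.

The proof of the main result has two parts. The first is a fault-free reduction that replaces the $T$ comparisons of $A$ with about $T/R$ searches among about $2^R$ sorted elements each, plus a small number of single comparisons. Long searches can be made very reliable at nearly the capacity rate. The second part deals with the few wrong results that remain. We keep a hidden random set of elements exactly sorted, and use it to stop errors from spreading by transitivity. On average, each wrong result then misplaces only $\polylog n$ elements.

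Three limitations should be noted. Theorem~\ref{thm:main} counts comparisons only, and its simulation takes exponential time. For constant $\eps$ and $T=O(n)$ we do not know whether a simulation needs any unbounded overhead. Finally, an element returned by $A$ may itself be among the moved ones, so our theorems do not replace the selection algorithms of~\cite{HLR,LL}.

\subsection{Other Related Works}

Feige et al.~\cite{FRPU} determined the complexity of exact searching, selection and sorting in our model. Eppstein, Goodrich and Sridhar~\cite{EGS} extended their random-walk technique to several geometric problems. Rates involving $C_p$ are known for individual problems. For binary search they go back to Burnashev and Zigangirov~\cite{BZ}; see also \cite{BH,DLU}. For exact sorting, improving on~\cite{WGW}, Gu and Xu~\cite{GX} proved that the optimal coefficient of $n\log n$ is $\frac1{C_p}+\big((1-2p)\log\frac{1-p}{p}\big)^{-1}$. Like them, we sort a random sample and search it with error probability $1/\polylog n$. They locate every element fully in the sample, which we cannot afford when $T=o(n\log n)$.

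Guarantees that exempt a few elements appear in the soft heap~\cite{ChazelleHeap}, in algorithms for faulty memories~\cite{FGI}, and in sorting with adversarially corrupted elements~\cite{JKY}, where the distance between orders is the one used here. Sorting with persistent faults is usually measured by dislocation instead~\cite{GLLP}. Our main theorem is analogous to Schulman's constant-overhead simulation of two-party protocols~\cite{Schulman}; see~\cite{KR} on the rates achievable there. Those techniques let a party encode its whole history, which a comparison cannot do.

Several of our ingredients have fault-free predecessors. Searching according to weights on the possible outcomes is the idea behind Fredman's bound for sorting under a promise~\cite{Fredman}. Goddard et al.~\cite{GKKS} use random samples to settle the comparisons along the edges of a graph given in advance. Bernstein and Chechik~\cite{BC} use reachability from a random sample to detect cycles in a growing digraph.

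\subsection{Paper Organization}

Section~\ref{sec:prelim} collects basic tools, and Section~\ref{sec:lb} contains the two lower bounds. The reduction is described in Section~\ref{sec:reduction}. We build the oracle in Section~\ref{sec:online} and combine it with the reduction in Section~\ref{sec:capacity}.

\section{Preliminaries}\label{sec:prelim}

Hidden constants depend only on $p$, and $n$ is assumed to be sufficiently large. The majority of $O(\log\frac1\eta)$ repetitions of a comparison is wrong with probability at most $\eta$ (see~\cite[Lemma~1]{LL}). For $\eta=n^{-5}$ we call this a \emph{safe} comparison. We also use the following Chernoff bound~\cite{MU}: if each of $N$ events has probability at most $\eta$ given the past, and $F\ge6\eta N$, then $F$ or more of them occur with probability at most $2^{-F}$.

A sorted list of $k-1$ elements cuts the order into $k$ \emph{cells}. The next lemma is a weak form of a result of Dereniowski, {\L}ukasiewicz and Uzna\'nski~\cite{DLU}. We give a short proof along their lines, to cover fault probabilities that are only bounded by $p$.

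\begin{lemma}\label{lem:search}
Let $2\le k\le n$ and $\ell\ge\log\log n$. Given a sorted list with $k$ cells and a further element $x$, the cell of $x$ can be found with error probability at most $2^{-\ell}$ using $\frac{\log k}{C_p}+O(\sqrt{\ell\log k}+\ell^2)$ comparisons.
\end{lemma}
\begin{proof}
Give each cell weight $1$, and perform the following $t$ times or until no cell remains. Choose a remaining cell that has at most half of the remaining weight on each side, and set it aside. Compare $x$ with an element bounding this cell. Multiply the weights of the remaining cells on the indicated side by $1-p$, and those on the other side by $p$. Each round at least halves the remaining weight.

By Hoeffding's inequality, with probability at least $1-2^{-\ell-1}$ there are at most $pt+\sqrt{t\ell}$ faults. Suppose that this holds and that the cell of $x$ is never set aside. With $c=\log\frac{1-p}{p}$, its final weight is at least $2^{-tH(p)-c\sqrt{t\ell}}$ and at most $k2^{-t}$. Hence $tC_p\le\log k+c\sqrt{t\ell}$. We choose $t=\frac{\log k}{C_p}+O(\sqrt{\ell\log k}+\ell)$ so that this inequality is false.

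It remains to run a binary search on the at most $t$ cells that were set aside. It has $O(\log t)=O(\ell)$ steps, and $O(\ell)$ repetitions per step make it fail with probability at most $2^{-\ell-1}$. \qed
\end{proof}

\section{Lower Bounds}\label{sec:lb}

We first show that the factor $1/C_p$ cannot be improved. The argument is the usual strong converse for a channel with feedback.

\begin{theorem}\label{thm:lb-capacity}
Let $k\ge2$ be a power of $2$ that divides $n$, and let $T=n\log k$. There is an algorithm performing at most $T$ comparisons, every $\eps$-simulation of which needs $\frac{(1-\eps)T-O(n)}{C_p}$ comparisons in the worst case.
\end{theorem}
\begin{proof}
The algorithm splits $S$ into $n/k$ fixed groups of size $k$ and sorts each of them by mergesort. Let the true order be uniformly random. If a given output is acceptable, then the true orders of the groups are determined by the set of moved elements and their positions in their groups. Any fixed output is therefore acceptable with probability at most
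\[
2^nk^{\eps n}/(k!)^{n/k}\le 2^{-(1-\eps)T+O(n)}.
\]
Consider a simulation that makes exactly $M\le T/C_p$ comparisons, and fix its coins so that it succeeds with probability at least $\frac12$. By Chebyshev's inequality there are at least $pM-\sqrt M$ faults with probability at least $\frac34$. Given the true order, a sequence of outcomes with that many faults has probability at most $2^{-MH(p)+O(\sqrt M)}$. Summing over the $2^M$ sequences gives
\[
\tfrac14\le 2^{M}\cdot2^{-MH(p)+O(\sqrt M)}\cdot2^{-(1-\eps)T+O(n)}.
\]
Since $\sqrt M=O(n)$, the claim follows. \qed
\end{proof}

Oracles face a further obstacle. An element may be queried at $d$ successively finer scales, and one wrong answer suffices to misplace it. We make the scales so far apart that the same comparisons cannot serve two of these queries.

\begin{theorem}\label{thm:lb-online}
There is a constant $c>0$ with the following property. Let $n$ be even, let $d\ge1$ be an integer, and suppose that $\eps\le c$ and $d\log\frac d\eps\le c\log n$. Then every $\eps$-oracle for $T=dn/2$ queries performs $\Omega(T\log\frac d\eps)$ expected comparisons on some order and some sequence of queries.
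\end{theorem}
\begin{proof}
Let $r=\lfloor\log_{1/p}\frac{d}{320\eps}\rfloor$ and $b=2^{r+4}$. For small enough $c$ we have $r=\Theta(\log\frac d\eps)$, $b^d\le\frac n{20}$ and $\frac1n\le\eps\le\frac1{160}$. Label each element with $d$ independent uniform digits from $\{1,\dots,b\}$. The true order is the lexicographic order of the labels, with ties broken by a fixed rule.

The queries come in $d$ rounds. In round $i$ we pair up elements that share their first $i-1$ digits, by a rule that looks only at these digits, and we query all the pairs. At most $b^d$ elements remain unpaired.

An answer in round $i$ is a \emph{mistake} if the two $i$-th digits differ, the answer contradicts them, and neither element took part in an earlier mistake. Mistakes are disjoint inverted pairs, so there are at most $\eps n$ of them when the oracle succeeds. Their expected number is thus at most $2\eps n$.

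Call $(x,i)$ \emph{eligible} if $x$ has a partner $y$ in round $i$, the $i$-th digit of $y$ lies in $(\frac b4,\frac{3b}4]$, and neither $x$ nor $y$ took part in a mistake before round $i$. The expected number of ineligible pairs $(x,i)$ is at most $d(b^d+\frac n2+8\eps n)\le\frac35nd$.

For each $x$, we cut an initial part of the execution into consecutive, possibly empty, \emph{stages} $1,\dots,d$. A comparison made during stage $i$ is \emph{counted} if it is between $x$ and an element sharing its first $i-1$ digits. Stage $i$ ends as soon as one of the following happens:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $r$ comparisons have been counted in it, in which case the stage is \emph{paid};
\item the oracle is about to compare $x$ with an element sharing its first $i$ digits;
\item the query of $x$ in round $i$ is answered, or round $i$ ends with $x$ unpaired.
\end{enumerate}

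Fix $(x,i)$. We may assume that the faults of the comparisons counted in this stage are drawn from a separate random sequence. Condition on all other faults, on the oracle's coins, on the labels of the other elements, and on the first $i-1$ digits of $x$. The $i$-th digit $\xi$ of $x$ is still uniform. Until the end of stage $i$, the remaining digits of $x$ affect only the outcomes of the comparisons counted in this stage and the occurrence of (b).

Ignoring (b), the stage is therefore described by a fixed binary tree of depth at most $r$, whose internal nodes are counted comparisons and whose leaves have type (a) or (c). Each internal node \emph{names} the $i$-th digit of the element that it compares with $x$. Fewer than $2^r=\frac b{16}$ values are named. If $\xi$ is not named, then (b) does not occur and each leaf is reached with probability at least $p^r$.

A leaf of type (c) determines whether $(x,i)$ is eligible. Call the tree \emph{risky} if it has such a leaf at which $(x,i)$ is eligible. In that case, at least $\frac b4-\frac b{16}\ge\frac b8$ unnamed values of $\xi$ make the answer at this leaf a mistake. So $x$ takes part in a mistake in round $i$ with conditional probability at least $p^r/8$. Summing over all $(x,i)$, the expected number of risky trees is at most $8p^{-r}\cdot4\eps n\le\frac{nd}{10}$.

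If the tree is not risky then, with conditional probability at least $\frac{15}{16}$, the stage is paid or $(x,i)$ is ineligible. The expected number of paid stages is hence at least $(\frac{15}{16}-\frac1{10}-\frac35)nd\ge\frac{nd}5$. A comparison is counted in at most one stage of each of its two elements, so the oracle performs at least $\frac{rnd}{10}$ comparisons in expectation. \qed
\end{proof}

For $d=1$ the queries in this proof are $n/2$ fixed pairs. The bound $\Omega(n\log\frac1\eps)$ therefore also holds for simulating the algorithm that reports the order of these pairs.

\section{Reduction}\label{sec:reduction}

There are no faults in this section. We are given a set $L\subseteq S$ of \emph{landmarks} whose relative order is known, and we access an order $\sigma$ on $S$ through two kinds of \emph{requests}:
\begin{itemize}[leftmargin=*]
\item \compare takes two elements $x,y$ and returns their order;
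\item \locate takes an element $x\notin L$ and a list of landmarks, and returns the cell of the list that contains $x$.
\end{itemize}
We assume that $|L|=2^h-1$ with $1\le h\le\log n$. The \emph{bucket} $\beta(x)\in\{0,\dots,2^h-1\}$ of $x$ is the number of landmarks that are not larger than $x$. An \emph{interval} of \emph{height} $j$ is a set of buckets of the form $\{i2^j,\dots,(i+1)2^j-1\}$. Any two intervals are nested or disjoint. If $\beta(x)$ is known to lie in an interval that has been divided into $k$ smaller ones, a \locate request with $k$ cells tells which of them contains $\beta(x)$.

Fix a deterministic algorithm $A$ performing at most $T$ comparisons, where $n\le T\le n\lceil\log n\rceil$. Fix also an integer $R\ge2$, and let $s=\lceil\log n\rceil$. We will construct an algorithm $B$ that has the same output as $A$ and makes few requests.

We begin by describing how precisely each element would have to be located if the run of $A$ were known in advance. Let $G$ be the graph of the pairs that $A$ compares on $\sigma$. For an interval $J$, let $G[J]$ be the subgraph induced by the elements whose bucket is in $J$. A connected component is \emph{large} if it has more than $s$ vertices. Let $J(x)$ be the longest interval $J\ni\beta(x)$ such that the component of $x$ in $G[J]$ is not large. If there is none, let $J(x)=\{\beta(x)\}$. The \emph{profile} of $\sigma$ is the function $x\mapsto J(x)$.

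\begin{lemma}\label{lem:profiles}
The orders that agree with the known order on $L$ have at most $2^{T+O(n\log\log n)}$ different profiles.
\end{lemma}
\begin{proof}
There are at most $2^T$ choices for $G$. Give each edge the height of the shortest interval containing the buckets of both its endpoints, and take a minimum spanning forest for these heights. Given $G$, there are at most $(eT/n)^n(h+1)^n=2^{O(n\log\log n)}$ choices for the forest and the heights of its edges. They determine, for each $j$, the vertex sets of the components of all the graphs $G[J]$ with $J$ of height $j$.

Call a large component \emph{minimal} if it contains no large component of smaller height. Minimal components are disjoint, so there are at most $n/s$ of them. We specify the bucket of the first vertex of each, using at most $hn/s\le n$ bits. Every large component contains a minimal one, so its interval is now determined.

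Finally, consider the least height at which the component of $x$ is large. If it does not exist, $J(x)$ consists of all buckets. If it is $0$, then $J(x)$ is the interval of that component. Otherwise $J(x)$ is one of the two halves of that interval, and one more bit specifies it. \qed
\end{proof}

Algorithm $B$ runs $A$ and supplies the outcomes of its comparisons. It keeps the graph $G'$ of the pairs that $A$ has asked about, including the pending one. For each $x$ it also keeps an interval $I(x)$ known to contain $\beta(x)$. Initially $I(x)=\{\beta(x)\}$ for landmarks, and $I(x)$ consists of all buckets for the other elements.

Pairs inside a small component will be handled by sorting that component. Since $B$ does not know the profile, it needs to name the possible components in a stable way. A \emph{block} is a pair $(J,Q)$, where $J$ is an interval and $Q$ is a component of the subgraph of $G'$ induced by $\{v:I(v)\subseteq J\}$. Its \emph{rank} is $\lfloor\log|Q|\rfloor$. Two blocks that share a vertex are nested, both as intervals and as vertex sets. For a fixed $J$, blocks only grow and merge over time.

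Any two sets of size at least $2^i$ inside a set of size less than $2^{i+1}$ intersect. Hence sharing a vertex is an equivalence relation on the blocks of rank $i$. We call its classes \emph{towers}. The \emph{top} of a tower is its block with the longest interval.

Initially, every tower has its own \emph{color}, which is also the color of its blocks. We recolor whenever $G'$ or some $I(v)$ changes. Consider a new tower of rank $i$ with top $(J',Q')$. The old blocks of rank $i$ whose vertex sets lie in $Q'$ intersect pairwise, so they have a single color. The new tower inherits this color, or receives an unused one if there is no such block.

\begin{lemma}\label{lem:colors}
For a fixed interval $J$ and element $v$, the block with interval $J$ that contains $v$ keeps its color as long as it keeps its rank. Moreover, at most $(h+1)2^{i+1}$ elements ever belong to blocks of any one color of rank $i$.
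\end{lemma}
\begin{proof}
The first claim is immediate from the rule. For the second, note that two new towers cannot inherit the color of the same old tower, as their tops would both contain its smallest block. So a color passes along a single sequence of towers.

Let $(J,Q)$ and $(J',Q')$ be two consecutive tops in this sequence. They share a vertex, so $J$ and $J'$ are nested. Suppose that $J\subseteq J'$. The old block with interval $J'$ that contains $Q$ is contained in $Q'$, and so it has rank $i$. Since $(J,Q)$ was a top, we get $J'=J$ and $Q\subseteq Q'$. Thus the interval of the top never grows, and its vertex set only grows while the interval stays the same. The interval takes at most $h+1$ values, and each vertex set has size less than $2^{i+1}$. \qed
\end{proof}

Algorithm $B$ keeps a sorted list for each color and for each bucket. The lists start empty. An element is inserted, unless it is already present, by a binary search using \compare requests. In addition, $B$ keeps a weight for each possible profile, initially $1$.

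When $A$ asks about a pair, $B$ repeats the following until it can answer. In each repetition the two elements are named $x$ and $y$ so that $|I(x)|\ge|I(y)|$.
\begin{enumerate}[leftmargin=*]
\item If $I(x)$ and $I(y)$ are disjoint, or some list contains both $x$ and $y$, then their order is known. Give it to $A$.
\item Otherwise $I(y)\subseteq I(x)$. If $I(x)$ is a single bucket, insert $x$ and $y$ into the list of that bucket.
\item Otherwise, make a \emph{step on $x$}:
\begin{enumerate}[label=(\alph*)]
\item For each block with at most $s$ vertices that contains $x$ and $y$, insert both into the list of its color.
\item Let $W$ be the total weight. Starting from the single piece $I(x)$, keep halving any piece $K$ such that the profiles with $J(x)\subsetneq K$ weigh more than $2^{-R}W$ in total. Use \locate to find the piece containing $\beta(x)$, and make it the new $I(x)$.
\item Multiply by $2^{-R}$ the weights of the profiles with $J(x)\supseteq I(x)$. Set to $0$ the weights of those with $J(x)\cap I(x)=\emptyset$.
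\end{enumerate}
\end{enumerate}

\begin{lemma}\label{lem:reduction}
Let $\sigma$ be any order that agrees with the known order on $L$, and let $n_j$ be the number of elements in bucket $j$. Algorithm $B$ returns the output of $A$ on $\sigma$. It makes at most
\[
m=\frac{T}{R-1}+O(n\log\log n)
\]
\locate requests, each with at most $1+h2^R$ cells, and at most $O(m(\log\log n)^2)+\sum_jn_j\log n_j$ \compare requests.
\end{lemma}
\begin{proof}
All the outcomes given to $A$ are correct, so $G'\subseteq G$ throughout. We bound the number of steps.

In (c), the only profiles whose weight is left unchanged are those with $J(x)\subsetneq I(x)$. By (b) they weigh at most $2^{-R}W$. Each step therefore multiplies the total weight by at most $2^{1-R}$.

From now on $J(\cdot)$ denotes the profile of $\sigma$. Its weight is never set to $0$, since $J(x)$ and $I(x)$ both contain $\beta(x)$. It is reduced only by steps on an element $x$ after which $I(x)\subseteq J(x)$. In at most $n$ of these steps the inclusion is new. We call the others \emph{inner} steps and show that there are at most $n\log s$ of them.

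At the start of an inner step, $I(y)\subseteq I(x)\subseteq J(x)$ and $J(x)$ is not a single bucket. So the component of $x$ in $G[J(x)]$ has at most $s$ vertices. It contains $y$, which implies $J(y)=J(x)$. The block with interval $J(x)$ that contains $x$ is a subset of this component, and it also contains $y$. Let $i$ be its rank, so that $1\le i\le\log s$. No list contained both $x$ and $y$, so in (a) some $v\in\{x,y\}$ enters the list of this block's color for the first time. Charge the step to $(v,i)$. By Lemma~\ref{lem:colors}, the block with interval $J(v)$ that contains $v$ has just one color while its rank is $i$. Hence no pair $(v,i)$ is charged twice.

After $t$ steps the profile of $\sigma$ thus has weight at least $2^{-Rn(1+\log s)}$. Comparing this with the total weight and using Lemma~\ref{lem:profiles}, we obtain
\[
(R-1)t\le T+O(n\log\log n)+Rn(1+\log s),
\]
which gives $t\le m$. In particular, $B$ terminates.

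In (b), fewer than $2^R$ pieces of any one height are halved, because they account for disjoint sets of profiles. No piece of height $0$ is halved. So there are at most $1+h2^R$ pieces. In (a), blocks of equal rank belong to one tower, so at most $\log s$ lists are involved. Each has at most $2s(h+1)$ elements by Lemma~\ref{lem:colors}, and hence a step makes $O((\log\log n)^2)$ \compare requests. The lists of the buckets need at most $n+\sum_jn_j\log n_j$ more. \qed
\end{proof}

\section{Answering Queries Online with Optimal Overhead}\label{sec:online}

In this section we answer \compare and \locate requests online using unreliable comparisons. The requests come from a \emph{client}, which may know the true order but sees only our answers. The \emph{subjects} of a request are the two elements being compared, or the one element being located. We assume that $\eps\ge n^{-1/2}$, that $L$ is any set of at most $n/\log^2n$ elements, and that there are at most $N=n\log^2n$ requests. Let
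\[
\rho=\frac1{\log^4n},\qquad F=\frac{\eps n}{\log^7n},\qquad \eta=\frac F{6N},
\]
and note that $\log\log n\le\log\frac1\eta=O(\lambda)$.

We first sort $L$ using safe comparisons, at a cost of $O(n)$ unreliable ones. As long as they are all correct, the whole algorithm makes fewer than $n^2$ safe comparisons. We may therefore analyze it as if they never failed, and add $n^{-3}$ to the failure probability. The algorithm maintains three objects.
\begin{itemize}[leftmargin=*]
\item A \emph{current order} $\prec$, which is initially the true order and changes when we \emph{move} elements. It is known to us only in part.
\item A set of \emph{anchors}, initially $L$, whose relative order in $\prec$ we know. Anchors are never moved. Elements that are moved are put next to an anchor and become anchors.
\item A digraph $D$ with an arc $(u,v)$ for each answer stating that $u$ is smaller than $v$. An answer to \locate contributes the at most two arcs between its subject and the landmarks bounding the reported cell. An arc $(u,v)$ is \emph{good} if $u\prec v$, and \emph{bad} otherwise.
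\end{itemize}

Comparisons with respect to $\prec$ can be carried out on the real input. Let an unmoved anchor be its own \emph{host}, and let a moved element take the host of the anchor it was put next to. Only anchors lie between an anchor and its host, and unmoved elements are in their true order. So a non-anchor is compared with an anchor by comparing it with the host.

Let $D^+$ be $D$ together with an arc from each anchor to each larger anchor. Our \emph{invariant} is that $D^+$ is acyclic. Equivalently, $D$ is acyclic and no path of $D$ leads from an anchor to a smaller anchor.

For a non-anchor $w$, let $\lo(w)$ be the largest anchor that has a path to $w$ in $D$, and let $\hi(w)$ be the smallest anchor reachable from $w$. We say that $w$ is \emph{low} if $\lo(w)$ exists and $w\prec\lo(w)$. It is \emph{high} if $\hi(w)$ exists and $w\succ\hi(w)$. Each property is tested by one safe comparison. To \emph{pin} a non-anchor $x$ we proceed as follows; pinning an anchor does nothing.
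\begin{itemize}[leftmargin=*]
\item If $x$ is low, we perform a \emph{lift}. We find the weakly connected component $Q$ of $x$ in the subgraph of $D$ induced by the low elements. Each $w\in Q$ is moved to the position immediately after $\lo(w)$, its \emph{destination}. Elements with the same destination are arranged in a topological order of $D$, chosen by a fixed rule. Then all of $Q$ become anchors.
\item If $x$ is high, we perform the symmetric operation, called a \emph{drop}.
\item Otherwise we find the position of $x$ among the anchors by a binary search with safe comparisons, and $x$ becomes an anchor without being moved.
\end{itemize}

\begin{lemma}\label{lem:pin}
Pinning preserves the invariant and turns no good arc into a bad one. If a lift (resp.\ drop) has $j$ different destinations, then just before it at least $j$ bad arcs have their head (resp.\ tail) in $Q$.
\end{lemma}
\begin{proof}
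The third case is clear, and by symmetry it suffices to consider a lift. The values of $\lo$ refer to the moment before the lift.

We first check the paths of $D$ that involve new anchors. Let $w\in Q$ and let $z$ be an old anchor. If $z$ reaches $w$, then $z\preceq\lo(w)$, so $z$ precedes the new position of $w$. If $w$ reaches $z$, then so does $\lo(w)$. Hence $z\succ\lo(w)$ by the invariant, and $z$ follows the new position of $w$. If $w$ reaches another $w'\in Q$, then $\lo(w)\preceq\lo(w')$, and $w$ is placed before $w'$. This proves the invariant, and shows that all arcs between anchors are good afterwards.

Now let $v$ remain a non-anchor, and let $w\in Q$. A good arc $(v,w)$ stays good because $w$ moves up. If $(w,v)$ is an arc, then $v$ is not low, since otherwise it would be in $Q$. So $v\succ\lo(v)\succeq\lo(w)$, and the arc is good after the lift.

For the last claim, let $a=\lo(w)$ be a destination and take a path of $D$ from $a$ to $w$. By the invariant and the maximality of $\lo(w)$, every vertex $v\ne a$ on it is a non-anchor with $\lo(v)=a$. Let $(u,v)$ be the last arc of the path with $u\succeq a$. As $w\prec a$, all the vertices from $v$ to $w$ precede $a$. They are therefore low and belong to $Q$. The arc $(u,v)$ is bad, and $\lo(v)=a$ shows that different destinations give different arcs. \qed
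\end{proof}

We can now describe how a request is answered. Each request is \emph{marked} independently with probability $\rho$.
\begin{itemize}[leftmargin=*]
\item For an unmarked request we compute a \emph{tentative} answer that is wrong, with respect to $\prec$, with probability at most $\eta$. We use a majority vote for \compare and Lemma~\ref{lem:search} for \locate; no comparison is needed if all subjects are anchors. If adding its arcs to $D$ preserves the invariant, we \emph{accept} and return this answer. Otherwise we \emph{reject} it.
\item If the request is marked, or its tentative answer is rejected, we pin its subjects. We then return the answer given by the order of the anchors.
\end{itemize}
In both cases the arcs of the returned answer are added to $D$, and the invariant is preserved.

For the analysis only, imagine that after the last request we pin all the elements one by one. Let $\sigma$ be the resulting order and $X$ the set of all elements ever moved. By the invariant, every answer is correct for $\sigma$. Moreover, $\sigma$ agrees with the true order on $S\setminus X$, and $X$ contains no landmark.

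\begin{lemma}\label{lem:charge}
Let $f$ be the number of wrong tentative answers. The numbers of destinations of all lifts and drops, including the final ones, add up to at most $2f$. At most $3f$ tentative answers are rejected.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:pin}, bad arcs are created only by accepting wrong answers, and each such answer creates exactly one. The head and the tail of an arc are each moved at most once. The first claim now follows from Lemma~\ref{lem:pin}.

Suppose that a correct tentative answer is rejected and that pinning its subjects moves nothing. Then the returned answer equals the tentative one, and the resulting acyclic graph $D^+$ contains the graph that failed the test. This is impossible. So every rejection involves a wrong tentative answer, a lift or a drop. \qed
\end{proof}

A single lift can move many elements, and the client may learn about the marks from our answers. We deal with both difficulties by showing that the whole execution has a short description that does not mention the marks. Let $U$ be the set of the indices of the requests having a subject that is moved after the request has been answered. The subjects of a marked request become anchors, so \emph{no request in $U$ is marked}.

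\begin{lemma}\label{lem:few}
With probability at least $1-2^{-F}-n^{-F}$ we have $f\le F$ and $|U|=O(\eps n/\log^2n)$.
\end{lemma}
\begin{proof}
The Chernoff bound gives $f\le F$ with probability at least $1-2^{-F}$. Fix the true order, the set $L$ and the client's coins, and draw all the marks in advance. The \emph{record} of an execution lists, in chronological order:
\begin{itemize}[leftmargin=*]
\item each accepted wrong answer, with the index of its request;
\item each lift or drop, with its type, the index of its request (a special index for the final ones), the element being pinned, and its set of destinations.
\end{itemize}
By Lemma~\ref{lem:charge}, the executions with $f\le F$ have at most $n^{cF}$ different records, for some constant $c$.

We claim that the record determines all requests, answers and moves, and hence $U$. We argue by induction on time. The next request is determined by the earlier answers. Its answer is either listed in the record or is the correct one in the current order, after any moves made during this request.

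It remains to reconstruct a lift from the pinned element $x$ and the set $Z$ of destinations; drops are symmetric. Let $\lo_Z(w)$ be the largest element of $Z$ that has a path to $w$, and let $Y$ be the set of all $w$ with $w\prec\lo_Z(w)$. These depend only on $D$, $\prec$ and $Z$. By the invariant $Y$ contains no anchor, and so every element of $Y$ is low. Conversely, every $w\in Q$ has $\lo_Z(w)=\lo(w)$ and belongs to $Y$. Hence $Q$ is the weakly connected component of $x$ in $D[Y]$, and the new positions of its elements are determined. This proves the claim.

Each record thus specifies a fixed set $U$, which avoids all marks with probability at most $e^{-\rho|U|}$. By the union bound, with probability at least $1-n^{-F}$ this happens for none of the above records with $|U|\ge(c+1)F\ln n/\rho$. Finally, $F\ln n/\rho=O(\eps n/\log^2n)$. \qed
\end{proof}

\begin{lemma}\label{lem:online}
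With probability at least $1-n^{-2}$ the following hold. All answers are correct for one order $\sigma$, which is obtained from the true order by moving at most $\eps n/\log n$ elements, none of them a landmark. The algorithm uses $O(\lambda)$ comparisons per \compare request, $\frac{\log k}{C_p}+O(\sqrt{\lambda\log k}+\lambda^2)$ comparisons per \locate request with $k$ cells, and $O(n)$ further comparisons in total.
\end{lemma}
\begin{proof}
With the stated probability the safe comparisons are correct, the conclusion of Lemma~\ref{lem:few} holds, and at most $6\rho N$ requests are marked.

When an element is moved it is incident to at least one arc. Each such arc comes from a request in $U$ having that element as a subject, and each request accounts for at most two of these incidences. Therefore $|X|\le2|U|\le\eps n/\log n$.

A lift or drop finds $Q$ by testing the neighbors of the elements of $Q$. By the same count this takes at most $2|U|$ safe comparisons overall, that is, $O(n)$ unreliable ones. Apart from this, a pin takes $O(\log n)$ safe comparisons. By Lemma~\ref{lem:charge}, the algorithm performs at most $2(6\rho N+3F)=O(n/\log^2n)$ pins, which again cost $O(n)$ in total. All other comparisons sort $L$ or compute tentative answers. \qed
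\end{proof}

All of the above runs in polynomial time, and taking $L=\emptyset$ gives an oracle. If $\eps<n^{-1/2}$ or $T>n\log^2n$, we sort $S$ instead, at a cost of $O(n\log n)=O((T+n)\lambda)$ by Theorem~\ref{thm:sort}. The bound holds in the worst case if we stop comparing when it is reached.

\begin{theorem}\label{thm:oracle}
For every $T$ and every $\eps\in(0,\frac12]$ there is a polynomial-time $\eps$-oracle for $T$ queries that performs $O\big((T+n)\log\frac{\log n}{\eps}\big)$ comparisons in the worst case.
\end{theorem}

\section{Simulating Algorithms at Channel Capacity}\label{sec:capacity}

We now let algorithm $B$ of Section~\ref{sec:reduction} be the client of Section~\ref{sec:online}. The order $\sigma$ will depend on the faults. This causes no difficulty, because Lemma~\ref{lem:reduction} holds for every order.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,\frac12]$ and $\gamma\in(0,1]$. Every deterministic algorithm that performs at most $T$ comparisons on $n$ elements has an $\eps$-simulation that performs at most
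\[
(1+\gamma)\frac{T}{1-H(p)}+O\Big(\frac n{\gamma^2}\log^4\frac{\log n}{\eps}\Big)
\]
unreliable comparisons in the worst case.
\end{theorem}
\begin{proof}
If $\eps<n^{-1/2}$, the second term pays for sorting. So let $\eps\ge n^{-1/2}$. We may assume that $T\ge n$. We may also assume that $T\le n\lceil\log n\rceil$, since otherwise the algorithm $A$ can be replaced by one that sorts first.

Choose the largest $h$ with $2^h-1\le n/\log^2n$, and let $L$ be a uniformly random set of $2^h-1$ elements. For a suitable $s_0=O(\log^3n)$, with probability at least $1-n^{-2}$ every $s_0$ consecutive elements of the true order include a landmark. Every bucket of the true order then has at most $s_0$ elements.

Let $R=\lceil\lambda^3/\gamma^2\rceil$. We run $B$ and answer its requests as in Section~\ref{sec:online}. By the invariant, the answers given so far are always correct for some order that agrees with the true order on $L$. So Lemma~\ref{lem:reduction} bounds the number of requests by $O(n\log n(\log\log n)^2)\le N$, and Lemma~\ref{lem:online} applies. When its conclusion holds, the run of $B$ is its fault-free run on the $\eps$-close order $\sigma$, and it returns the output of $A$ on $\sigma$.

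It remains to count the comparisons. Since no landmark is moved, every bucket of $\sigma$ has at most $s_0$ unmoved elements. The buckets with more than $2s_0$ elements therefore contain at most $2|X|$ elements in total, and
\[
\sum_jn_j\log n_j\le n\log(2s_0)+2|X|\log n=O(n\lambda).
\]
The corresponding \compare requests cost $O(n\lambda^2)$ comparisons. The other \compare requests cost $O(m\lambda^3)=O(\gamma mR)$, where $m$ is as in Lemma~\ref{lem:reduction}. A \locate request has $2^{R+O(\lambda)}$ cells at most, so it costs
\[
\frac R{C_p}+O(\sqrt{\lambda R}+\lambda^2)=\frac R{C_p}+O(\gamma R).
\]
The total is $(1+O(\gamma))mR/C_p+O(n\lambda^2)$, and
\[
mR\le\frac R{R-1}T+O(n\lambda R)=(1+O(\gamma))T+O(n\lambda^4/\gamma^2).
\]
Dividing $\gamma$ by a suitable constant gives the stated bound. We abort if the bound is about to be exceeded. The failure probability is at most $2n^{-2}\le\frac1n$. \qed
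\end{proof}

For $T=\omega(n\lambda^4)$, the choice $\gamma=(n\lambda^4/T)^{1/3}$ gives $(1+o(1))T/C_p$ comparisons. This matches Theorem~\ref{thm:lb-capacity} whenever $\eps=o(1)$.

\end{document}
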